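# Approximate market equilibria for all monotone, quasi-concave utilities with convex production

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Vazirani and Ye (2005) showed that equilibria of Fisher's model with convex production can be computed in polynomial time if utilities are continuous, monotone, quasi-concave and homothetic. Without homotheticity the problem is PPAD-hard. We show:

1. For arbitrary monotone, quasi-concave utilities given by comparison oracles, one can clear the market exactly so that each buyer spends her money on a bundle at least as good as anything she could buy with a $1/(2+\delta)$ fraction of it. Producers maximize profit up to $\epsilon$, and the time is polynomial in the input size, $1/\delta$ and $\log(1/\epsilon)$. The constant 2 becomes $2-1/\kappa$ for a buyer who is homothetic up to a factor $\kappa$. Buyers known to satisfy the hypotheses of Jain, Vazirani and Ye get the factor $1+\epsilon$.

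2. The algorithm replaces each utility by a rule that obeys the law of demand up to a small error. With $n$ goods, no rule obeying this law achieves a worst-case factor below $2-O(1/\sqrt n)$. Rules that come from programs of the Eisenberg–Gale type lose a factor $\Omega(n/\log n)$ in the worst case.

## 1 Introduction

Eisenberg and Gale [6] found that the equilibria of a linear Fisher market are the optima of a convex program, and Eisenberg [5] carried this over to concave utilities that are homogeneous of degree one. Jain, Vazirani and Ye [12] reached all continuous, monotone, homothetic, quasi-concave utilities, in a model with producers. They transform each such utility into an equivalent homogeneous, log-concave one. Later work has added price dynamics [9] and joint production of private and public goods [20], but the convex programs there still need homotheticity.

Some loss is to be expected without this assumption. Exact equilibria are PPAD-hard already for separable piecewise-linear concave utilities [2, 21]. Under the PCP-for-PPAD conjecture, so is the problem of giving each buyer a $1-\delta$ fraction of her optimal utility, for some constant $\delta>0$ [4]. A proof of the conjecture has been announced [18].

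The best general positive result we know of is due to Garg, Tao and Végh [8]: for *concave* utilities, the Eisenberg–Gale program gives every buyer half of her optimal utility. A guarantee of this kind depends on the numbers used to represent a preference. It has no counterpart for quasi-concave functions, and even for a concave $u$ it says less and less when $u$ is replaced by a small power of $u$. We therefore measure the loss in money, in the spirit of Afriat's efficiency index [1]. A buyer has *factor* $\alpha$ if her bundle is at least as good as every bundle she could buy with a $1/\alpha$ fraction of her money. For nonnegative concave utilities, this implies that she gets a $1/\alpha$ fraction of her optimal utility. Spending equal amounts on all $n$ goods gives factor $n$.

Our first result, Theorem 4.1, removes homotheticity and continuity from the theorem of [12] at the cost of a factor $2+\delta$. To our knowledge, no constant factor was known to be attainable in polynomial time, even for concave utilities. The guarantee holds buyer by buyer, and it improves to $1+\delta$ as her utility approaches a homothetic one. Buyers who are known to belong to the class of [12] get exponential accuracy, whatever the others are like. When all buyers belong to that class, we recover the polynomial time result of [12].

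Our second result, Theorem 5.1, concerns the method. In the worst case, replacing each utility by another function and maximizing the sum does little better than the trivial factor $n$. This applies in particular to the program of [8]. Within the larger class of rules that obey the law of demand, the constant 2 is optimal. This is not a complexity lower bound, and we leave open whether some other polynomial time algorithm beats 2.

The main ingredient is due to Hildenbrand [11], who proved that demand averaged over a decreasing density of incomes obeys the law of demand. We give a single buyer a scaled average of this kind as her actual bundle, and show that quasi-concavity bounds her loss. Several related ideas have appeared elsewhere:

- Nguyen [17] derives a law of demand from uniformly random budgets in assignment problems, and uses it for uniqueness and incentives.
- Song and Nguyen [19] study Lindahl equilibria with ordinal preferences, and a factor 2 in resources occurs for the stable lotteries of Jiang, Munagala and Wang [13].
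- Liu, Tao and Yan [14] approximate Hylland–Zeckhauser equilibria through a monotone variational inequality.
- Cutting-plane methods for market equilibria appear in [16, 3].

## 2 The model

We use the market of [12]. There are $n$ goods, a set $N$ of buyers and a set $M$ of producers. Buyer $i$ has money $e_i>0$ and a utility function $u_i:\mathbf R^n_+\to\mathbf R$. We write $E=\sum_i e_i$, and $\mathbf 1$ for the all-ones vector. Producer $k$ has a compact convex set $P_k\subset\mathbf R^n$ of production points, and $\pi_k(p)=\max_{y\in P_k}p\cdot y$ is his best profit at prices $p$.

Every utility $u$ is assumed to be *monotone* ($x\ge z$ implies $u(x)\ge u(z)$) and *quasi-concave* (its upper level sets are convex). It is *homothetic* if $u(x)\ge u(z)$ implies $u(tx)\ge u(tz)$ for all $t>0$. For $\kappa\ge1$, we call it *$\kappa$-homothetic* if
$$u(x)\ge u(z)\ \Longrightarrow\ u(\kappa tx)\ge u(tz)\quad\text{for all }t\ge1 .$$
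Homothetic utilities are 1-homothetic. By convention every utility is $\infty$-homothetic, with $1/\infty=0$.

Prices $p>0$, bundles $x_i\in\mathbf R^n_+$ and points $y_k\in P_k$ form an *$\epsilon$-equilibrium with factors $(\alpha_i)$* if:

1. For each buyer, $p\cdot x_i=e_i$, and $u_i(x_i)\ge u_i(z)$ whenever $p\cdot z\le e_i/\alpha_i$.
2. For each producer, $p\cdot y_k\ge\pi_k(p)-\epsilon E$.
3. $\sum_i x_i=\sum_k y_k$.

The total profit is then exactly $E$.

Each utility is given by a comparison oracle, which decides whether $u(x)\ge u(z)$ for rational $x,z$. Each producer is given by an oracle that, for rational $p$ and $\eta>0$, returns a rational $y\in P_k$ of polynomial length with $p\cdot y\ge\pi_k(p)-\eta$. Linear programming provides this for polytopes. The ellipsoid method provides it for sets with a strong separation oracle and a known inner ball.

As in [12], some choice $y_k^0\in P_k$ has a strictly positive sum. The input contains the rational $e_i$, one such rational choice, and a bound $R$ on $\sum_k\|y_k\|_1$ over all choices of production points. After a change of units we may assume that $e_i\ge1$ and $\sum_k y_k^0\ge\mathbf 1$, and hence $R\ge1$.

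## 3 Obtaining the law of demand from a quasi-concave function

Fix a utility $u$. Say that a bundle $x$ *covers $z$ with weight $t$* if $x\ge ty$ for some $y$ with $u(y)\ge u(z)$. This always holds for $t\le0$, and it persists when $t$ is decreased. We use two facts throughout.

- By quasi-concavity, if $x$ and $x'$ cover $z$ with weights $t$ and $t'$, and $\lambda,\lambda'\ge0$, then $\lambda x+\lambda'x'$ covers $z$ with weight $\lambda t+\lambda't'$.
- By monotonicity, if $x$ covers $z$ with weight 1, then $u(x)\ge u(z)$.

The following theorem takes the place of the transformation in [12].

**Theorem 3.1.** *Let $u$ be monotone and quasi-concave, let $e>0$ be rational, let $K\ge2$ be an integer, and let $Q$ be a rational box of positive prices. There is a map $X$ from the rational points of $Q$ to $\mathbf R^n_+$, computable from comparisons in time polynomial in $K$ and the length of the input, such that for all $p,q$:*

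1. *$p\cdot X(p)=e$.*
2. *$q\cdot X(p)+p\cdot X(q)\ge2(1-2/K)e$.*
3. *If $u$ is $\kappa$-homothetic and $\alpha=2-1/\kappa$, then $X(p)$ covers every bundle $z$ with weight $2-2/K-\alpha\,(p\cdot z)/e$.*

*The map does not depend on $\kappa$.*

Properties 1 and 2 give $(p-q)\cdot(X(p)-X(q))\le4e/K$, an approximate law of demand. The weight in property 3 is affine in $p$, so it survives averaging over prices.

We first need the accuracy certificates of Nemirovski, Onn and Rothblum [15]. We include the short argument.

**Lemma 3.1.** *Let $Q$ be a full-dimensional rational polytope given by inequalities. Let $F$ be a rational vector field on $Q$, given by an oracle, with $\|F\|_\infty\le L$. Given $\eta>0$, one can find points $p_t\in Q$ and weights $\lambda_t\ge0$ with sum 1 such that*
$$\sum_t\lambda_t\,(q-p_t)\cdot F(p_t)\le\eta\qquad\text{for all }q\in Q.$$
*The time is polynomial in the size of $Q$, $\log L$, $\log(1/\eta)$ and the lengths of the oracle's answers.*

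We call $(\lambda_t,p_t)$ an *$\eta$-certificate* for $F$.

*Proof.* Run the central-cut ellipsoid method [10, Chapter 3] from a ball containing $Q$. At a center outside $Q$, cut with a violated inequality. At a center $p_t\in Q$, keep the half-space $(q-p_t)\cdot F(p_t)\ge0$. If $F(p_t)=0$, then $p_t$ alone is a certificate.

Let $\tau=\min\{1,\eta/(L\Delta)\}$, where $\Delta$ bounds the $\ell_1$-diameter of $Q$. Stop once the volume is certain to be below $\tau^n\operatorname{vol}Q$, which takes polynomially many steps. Suppose some $q\in Q$ had $(q-p_t)\cdot F(p_t)>\eta$ for all $t$. Then $q+\tau(Q-q)$ would have survived every cut, contradicting the volume bound. Hence $\max_{q\in Q}\min_t(q-p_t)\cdot F(p_t)\le\eta$, and the dual of this linear program gives the weights. ∎

Next we compute demands from comparisons. Property (c) below is an approximate weak axiom of revealed preference. It needs care in breaking ties, since $u$ may be constant on open sets.

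**Lemma 3.2.** *Fix rationals $\gamma\in(0,1/2]$ and $W>0$. For rational $p>0$ and $w>0$ with $\|p\|_1\le Ww$, one can compute a bundle $d(p,w)$, in time polynomial in the lengths of $p,w,\gamma,W$, such that:*

*(a) $p\cdot d(p,w)=w$.*

*(b) $u(d(p,w))\ge u(z)$ whenever $p\cdot z\le(1-\gamma)w$.*

*(c) For any two inputs, $p'\cdot d(p,w)\ge(1-\gamma)w'$ or $p\cdot d(p',w')\ge(1-\gamma)w$.*

*Proof.* For a convex body with known inner and outer balls, a weak membership oracle yields weak separation and weak optimization in polynomial time [10, Sections 4.3–4.4]. Put $B=w/\min_jp_j$, so that every bundle of cost at most $w$ lies in $[0,B]^n$. Let
$$S=\{x\ge0:p\cdot x\le(1-\gamma/2)w\}.$$
We first find $b\in S$ such that
$$u(b)\ge u(z)\quad\text{whenever }p\cdot z\le(1-\gamma)w.\tag{3.1}$$

Let $r=\min\{1,\gamma w/(2\|p\|_1)\}$ and $\rho=r/(4n+6)$. We define a vector field $a$ on $S$. If a queried point $c\in S$ has $u(c)\ge u(B\mathbf 1)$, we stop with $b=c$. Otherwise let $U_c$ be the closure of $\{x\in[0,B+2]^n:u(x)>u(c)\}$. This is a convex body containing $[B,B+2]^n$, and comparisons give a weak membership oracle for it.

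The point $c-2\rho\mathbf 1$ is not within distance $\rho$ of $U_c$, since otherwise some $x\le c$ would have $u(x)>u(c)$. Weak separation at this point therefore returns $a(c)$ with $\|a(c)\|_\infty=1$ and
$$a(c)\cdot x\ge a(c)\cdot c-(2n+1)\rho\tag{3.2}$$
for every $x$ whose $\rho$-ball lies in $U_c$.

Compute a $\rho$-certificate $(\lambda_t,c_t)$ for $a$ on $S$, and let $b$ be the best of the $c_t$. Suppose $z$ violates (3.1). Then $q=z+r\mathbf 1$ lies in $S$, and the cube $z+[0,2r]^n$ lies in every $U_{c_t}$. Moving $q$ by $r/2$ along a suitable coordinate lowers $a(c_t)\cdot q$ by $r/2$, and (3.2) applies to the resulting point. So for every $t$,
$$(q-c_t)\cdot a(c_t)\ge r/2-(2n+1)\rho=2\rho .$$
This contradicts the certificate and proves (3.1).

Now let $\nu=\gamma/(2W)$. Weakly minimize $p\cdot x$ over the closure of $\{x\in[0,B+2]^n:u(x)\ge u(b)\}$. Raise all coordinates of the answer slightly, so that by monotonicity it is at least as good as $b$. Keep $b$ instead if $b$ is cheaper. With enough precision this gives $\hat b\in S$ with $u(\hat b)\ge u(b)$ and $p\cdot\hat b\le p\cdot x+\gamma\nu\|p\|_1$ whenever $u(x)\ge u(b)$. Consequently
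$$p\cdot(x+\nu\mathbf 1)\ge(1-\gamma)\,p\cdot(\hat b+\nu\mathbf 1)\quad\text{whenever }u(x)\ge u(b).\tag{3.3}$$
Output $d=s(\hat b+\nu\mathbf 1)$, with $s$ chosen to make (a) hold. Since $\nu\|p\|_1\le\gamma w/2$, we have $s\ge1$. Thus $u(d)\ge u(b)$, which gives (b).

For (c), mark the quantities of the second input with primes. If $u(b)>u(b')$, then $u(d)>u(b')$, and (3.1) for $b'$ gives $p'\cdot d>(1-\gamma)w'$. The case $u(b')>u(b)$ is symmetric. If $u(b)=u(b')$, assume by symmetry that $s\ge s'$. Then (3.3) for the second input, with $x=\hat b$, gives
$$p'\cdot d\ge s'\,p'\cdot(\hat b+\nu\mathbf 1)\ge(1-\gamma)s'\,p'\cdot(\hat b'+\nu\mathbf 1)=(1-\gamma)w'.\qquad∎$$

*Proof of Theorem 3.1.* Use Lemma 3.2 with $\gamma=1/K$ and $W=(K/e)\max_{p\in Q}\|p\|_1$, and set
$$X(p)=\frac2{K+1}\sum_{l=1}^K d(p,\,le/K).$$
Property 1 follows from (a).

For property 2, put
$$a_l=\frac{q\cdot d(p,le/K)}{(1-\gamma)e},\qquad a'_m=\frac{p\cdot d(q,me/K)}{(1-\gamma)e}.$$
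By (c), each of the $K^2$ pairs $(l,m)$ satisfies $m\le Ka_l$ or $l\le Ka'_m$. At most $K\sum_la_l$ pairs satisfy the first condition, and at most $K\sum_ma'_m$ satisfy the second. Hence $\sum_la_l+\sum_ma'_m\ge K$, and
$$q\cdot X(p)+p\cdot X(q)\ge\frac{2K}{K+1}(1-\gamma)e\ge2(1-2/K)e .$$

For property 3 we may assume $z\ne0$. Put $c=p\cdot z/((1-\gamma)e)$ and consider $s=l/K$. If $s\ge c$, then $d(p,se)$ covers $z$ with weight 1 by (b). If $s<c$, then (b) gives $u(d(p,se))\ge u((s/c)z)$. For finite $\kappa$ it follows that $u((\kappa c/s)\,d(p,se))\ge u(z)$, so $d(p,se)$ covers $z$ with weight $s/(\kappa c)$. For $\kappa=\infty$ this weight is 0 and there is nothing to prove.

The weight $\omega(s)$ defined by these two cases is nonnegative and nondecreasing in $s$. Since $K/(K+1)\ge1-\gamma$, the bundle $X(p)$ covers $z$ with weight $(1-\gamma)\cdot2\int_0^1\omega$. For $c\le1$,
$$2\int_0^1\omega=\frac c\kappa+2(1-c)=2-\alpha c .$$
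For $c>1$,
$$2\int_0^1\omega=\frac1{\kappa c}\ge\frac{2-c}\kappa\ge2-\alpha c .$$
Finally, $(1-\gamma)(2-\alpha c)=2-2/K-\alpha\,(p\cdot z)/e$. ∎

**Remark.** The map $X$ discretizes $2\int_0^1d(p,se)\,ds$, and property 2 is a finite form of Hildenbrand's theorem [11]. The upper half of this integral is an average of optimal bundles for incomes of at least $e/2$. This is the source of the factor 2.

## 4 The algorithm yielding approximate market equilibrium

**Theorem 4.1.** *Consider a market as in Section 2, with monotone, quasi-concave utilities. Let $H\subseteq N$ be a given, possibly empty, set of buyers whose utilities are also continuous, homothetic and nonconstant. For rational $\delta,\epsilon\in(0,1]$, a deterministic algorithm finds an $\epsilon$-equilibrium with factors*
$$\alpha_i=\begin{cases}1+\epsilon&\text{if }i\in H,\\[2pt] 2-1/\kappa_i+\delta&\text{if }i\notin H\text{ and }u_i\text{ is }\kappa_i\text{-homothetic.}\end{cases}$$
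*In particular every factor is at most $2+\delta$. The algorithm is not told the $\kappa_i\in[1,\infty]$. Its running time is polynomial in the input size, $1/\delta$ and $\log(1/\epsilon)$.*

The error $O(1/K)$ in Theorem 3.1 is only polynomially small. That is too coarse for the buyers in $H$, and for buyers with exponentially small shares of the money. We therefore compute two certificates. The first produces a target bundle for each buyer outside $H$. The second clears, to high accuracy, a homothetic market in which she asks for multiples of that bundle. A small amount of spending on all goods keeps the prices of the two runs close.

We begin with the clearing step. Let $A=|N|+|M|$, fix $\theta\in(0,1/2]$, and put
$$\zeta=\frac{\theta}{5AER},\qquad\eta=\frac{\zeta}{A+1},\qquad Q=[\eta/R,\;3E]^n .$$
Say that a map $F$ obeys the *law of demand up to $\eta$* if $(p-q)\cdot(F(p)-F(q))\le2\eta$ on $Q$. Let $Y_k(p)\in P_k$ be the oracle's answer with accuracy $\eta$. Then $-Y_k$ obeys the law of demand up to $\eta$. A bar denotes the average over a certificate, so $\bar p=\sum_t\lambda_tp_t$ and $\bar F=\sum_t\lambda_tF(p_t)$.

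**Lemma 4.1.** *Suppose each buyer has a map $D_i\ge0$ that satisfies $p\cdot D_i(p)=e_i$ and obeys the law of demand up to $\eta$. From an $\eta$-certificate for $Z=\sum_iD_i-\sum_kY_k$ on $Q$, one can compute in polynomial time $p^*>0$, bundles $x_i$ and points $y_k\in P_k$ such that $\sum_ix_i=\sum_ky_k$ and*
$$p^*\cdot x_i=e_i,\qquad x_i\ge(1-2\theta)\bar D_i,\qquad p^*\cdot y_k\ge\pi_k(p^*)-2\theta,\qquad\bar p\le(1+\theta)p^* .$$

*Proof.* For each of the $A$ maps $F=D_i$ and $F=-Y_k$, define
$$\Gamma(F)=\bar p\cdot\bar F-\sum_t\lambda_t\,p_t\cdot F(p_t)=-\frac12\sum_{s,t}\lambda_s\lambda_t\,(p_s-p_t)\cdot(F(p_s)-F(p_t))\ge-\eta .$$
The certificate says that $(q-\bar p)\cdot\bar Z+\sum_F\Gamma(F)\le\eta$ on $Q$. Hence
$$(q-\bar p)\cdot\bar Z\le\zeta\qquad\text{for all }q\in Q.\tag{4.1}$$
Taking $q=\bar p$ in the certificate also shows that each $\Gamma(F)\le A\eta$. Since $\pi_k$ is convex, we obtain
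$$|\bar p\cdot\bar D_i-e_i|\le\zeta,\qquad\bar p\cdot\bar Y_k\ge\pi_k(\bar p)-\zeta .$$

We have $\mathbf 1\cdot\bar Z\ge-R$, so (4.1) with $q=(\eta/R)\mathbf 1$ gives $\bar p\cdot\bar Z\ge-2\zeta$. Therefore
$$\|\bar p\|_1\le\sum_k\bar p\cdot y_k^0\le\sum_k\pi_k(\bar p)\le\sum_i\bar p\cdot\bar D_i-\bar p\cdot\bar Z+|M|\zeta\le E+(A+2)\zeta\le2E .$$
So we stay in $Q$ when we add 1 to a coordinate of $\bar p$, and (4.1) gives $\bar Z\le\zeta\mathbf 1$. It follows that $|\bar p\cdot\bar Z|\le2E\zeta$ and $|\sum_k\bar p\cdot\bar Y_k-E|\le(A+2E)\zeta$.

Put $y_k=(1-\zeta)\bar Y_k+\zeta y_k^0$ and $y=\sum_ky_k$. Then $y\ge(1-\zeta)\sum_i\bar D_i$, and $\sum_k|\bar p\cdot(y_k-\bar Y_k)|\le4ER\zeta$. Thus $|\bar p\cdot y-E|\le\theta$ and $\bar p\cdot y_k\ge\pi_k(\bar p)-\theta$.

Let $p^*=\mu\bar p$ with $\mu=E/(\bar p\cdot y)$. Since $E\ge1$, we have $1/(1+\theta)\le\mu\le1/(1-\theta)$. This proves the last two claims.

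First give buyer $i$ the bundle $(1-\theta)^2\bar D_i$. These bundles sum to at most $y$. At prices $p^*$, hers costs at most $(1-\theta)(e_i+\zeta)<e_i$. Since $p^*\cdot y=E$, the remaining goods are worth exactly the unspent money. Divide them among the buyers in proportion to their unspent money. ∎

We now give the algorithm. Put
$$\sigma=\delta/60,\qquad K=\lceil10n/\sigma^3\rceil,\qquad\theta=\min\{\epsilon/8,\,1/K\}.$$
For $i\in H$, let $D_i(p)=D_i'(p)$ be the bundle $d(p,e_i)$ of Lemma 3.2 for $u_i$, with $\gamma=\eta/E$ and $W=3nE$. For $i\notin H$, let $X_i$ be the map of Theorem 3.1 for $u_i$ and $e_i$, and let $C_i(p)_j=e_i/(np_j)$.

1. For $i\notin H$ put $D_i=(1-\sigma)X_i+\sigma C_i$. Compute an $\eta$-certificate $(\lambda_t,p_t)$ for $Z=\sum_iD_i-\sum_kY_k$.
2. For $i\notin H$ put
$$b_i=\sum_t\lambda_tX_i(p_t),\qquad L_i(p)=\frac{e_i\,b_i}{p\cdot b_i},\qquad D'_i=(1-\sigma)L_i+\sigma C_i .$$
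Compute an $\eta$-certificate $(\lambda'_s,p'_s)$ for $Z'=\sum_iD'_i-\sum_kY_k$.
3. Apply Lemma 4.1 to the second certificate.

Both fields are bounded by $ER/\eta+R$, so the running time is as claimed. Write $\bar p=\sum_t\lambda_tp_t$ and $\bar p'=\sum_s\lambda'_sp'_s$.

**Lemma 4.2.** *Every $D'_i$ obeys the law of demand up to $\eta$.*

*Proof.* We must show that $q\cdot D_i'(p)+p\cdot D'_i(q)\ge2e_i-2\eta$. For $L_i$ and $C_i$ this follows from $\rho+1/\rho\ge2$ for $\rho>0$.

Let $i\in H$. By [12, Theorem 3.1], some $f\ge0$ that is homogeneous of degree one orders bundles as $u_i$ does. Put $d=D'_i(p)$ and $d'=D'_i(q)$. Since $u_i$ is nonconstant, $f(\mathbf 1)>0$, and so (b) gives $f(d),f(d')>0$. Also by (b),
$$f(d')\ge\frac{(1-\gamma)e_i}{q\cdot d}\,f(d),\qquad f(d)\ge\frac{(1-\gamma)e_i}{p\cdot d'}\,f(d').$$
Multiplying gives $(q\cdot d)(p\cdot d')\ge(1-\gamma)^2e_i^2$. Hence $q\cdot d+p\cdot d'\ge2(1-\gamma)e_i\ge2e_i-2\eta$. ∎

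**Lemma 4.3.** *If $H\ne N$, then $\bar p\le(1+2\sigma)\bar p'$, and $\bar p'\cdot b_i\le(1+2\sigma)e_i$ for every $i\notin H$.*

*Proof.* Let $\mathbb E$ denote the average over $(t,s)$ with weights $\lambda_t\lambda'_s$. Use the first certificate with $q=\bar p'$ and the second with $q=\bar p$. Adding gives
$$\mathbb E\,(p'_s-p_t)\cdot\big(Z(p_t)-Z'(p'_s)\big)\le2\eta.\tag{4.2}$$
Each producer and each buyer in $H$ contributes at least $-2\eta$ to the left side.

Let $i\notin H$. Averaging property 2 of Theorem 3.1 over pairs of points of the first certificate gives $\bar p\cdot b_i\ge(1-2/K)e_i$. Hence
$$\mathbb E\,(p'_s-p_t)\cdot\big(X_i(p_t)-L_i(p'_s)\big)=\sum_s\lambda'_s\Big(p'_s\cdot b_i+\frac{e_i\,\bar p\cdot b_i}{p'_s\cdot b_i}\Big)-2e_i\ \ge\ 2\sqrt{e_i\,\bar p\cdot b_i}-2e_i\ \ge\ -\frac{4e_i}K .$$
The term $\sigma C_i$ contributes exactly $\sigma e_i\Phi/n$, where
$$\Phi=\mathbb E\sum_j\varphi(p'_{sj}/p_{tj}),\qquad\varphi(\rho)=\rho+1/\rho-2 .$$
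Let $E'=\sum_{i\notin H}e_i\ge1$. Since $2(A+1)\eta\le1/K$, inequality (4.2) yields $\sigma E'\Phi/n\le5E'/K$. Thus $\Phi\le\sigma^2/2$.

Let $r_{st}\ge1$ be the largest of the ratios $p'_{sj}/p_{tj}$ and $p_{tj}/p'_{sj}$ over all $j$. If $r>1+\sigma$, then $\varphi(r)=(r-1)^2/r\ge(r-1)\sigma/2$. So $r\le1+\sigma+2\varphi(r)/\sigma$ for all $r\ge1$. As $\varphi(\rho)=\varphi(1/\rho)\ge0$, we get
$$\mathbb E\,r_{st}\le1+\sigma+2\Phi/\sigma\le1+2\sigma .$$
By convexity of $1/x$, we have $\bar p_j/\bar p'_j\le\mathbb E\,[p_{tj}/p'_{sj}]\le\mathbb E\,r_{st}$. Also $\bar p'\cdot b_i=\mathbb E\,[p'_s\cdot X_i(p_t)]\le e_i\,\mathbb E\,r_{st}$. ∎

*Proof of Theorem 4.1.* By Lemmas 4.1 and 4.2, the output clears the market, exhausts every buyer's money, and loses at most $2\theta\le\epsilon E$ of each producer's profit. Moreover,
$$\bar p'\le(1+\theta)p^*,\qquad x_i\ge(1-2\theta)\sum_s\lambda'_sD'_i(p'_s).$$
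It remains to show that $x_i$ covers with weight 1 every $z\ne0$ with $p^*\cdot z\le e_i/\alpha_i$.

Let $i\in H$. By (b), homotheticity and $\gamma\le\theta$, the bundle $D'_i(p)$ covers $z$ with weight $(1-\theta)e_i/(p\cdot z)$. This weight is convex in $p$. So $x_i$ covers $z$ with weight
$$\frac{(1-2\theta)(1-\theta)e_i}{\bar p'\cdot z}\ge\frac{(1-2\theta)(1-\theta)}{1+\theta}(1+\epsilon)\ge(1-4\theta)(1+\epsilon)\ge1 .$$

Let $i\notin H$, and put $\alpha=2-1/\kappa_i$, so that $\alpha/(\alpha+\delta)\le1-\delta/3$. By Lemma 4.3 and $\theta\le\sigma$,
$$\alpha\,(\bar p\cdot z)/e_i\le(1+2\sigma)(1+\sigma)(1-\delta/3)\le1+4\sigma-\delta/3 .$$
Average property 3 of Theorem 3.1 over the first certificate. Since $2/K\le\sigma$, the bundle $b_i$ covers $z$ with weight $1+\delta/3-5\sigma=1+\delta/4$. By convexity of $1/x$ and Lemma 4.3,
$$x_i\ge(1-2\theta)(1-\sigma)\frac{e_i}{\bar p'\cdot b_i}\,b_i\ge(1-5\sigma)\,b_i .$$
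Thus $x_i$ covers $z$ with weight $(1-\delta/12)(1+\delta/4)\ge1$. ∎

**Remark.** If $H=N$, take $\delta=1$. The time is then polynomial in the input size and $\log(1/\epsilon)$, as in [12]. The oracle of [12] tests whether $u(x)$ reaches a given level, and it cannot simulate comparisons exactly. It still suffices for a buyer in $H$, given a level that her utility reaches at $2\cdot\mathbf 1$ but not at $\mathbf 1$. A nearly cheapest bundle at that level, rescaled, satisfies (a) and (b), and we used nothing else for her.

### 4.1 An application to trading cones

The trading cones of [12] model goods that several buyers can use at once, such as software or bandwidth in a multicast network. A cone and the production sets determine a convex set $\mathcal Y$ of feasible consumption profiles. Theorem 4.1 gives an approximate core allocation for such sets.

**Corollary 4.1.** *Let the utilities be monotone and quasi-concave. Let $\mathcal Y\subset(\mathbf R^n_+)^N$ be compact and convex, and given as a production set is in Section 2, including a strictly positive point. For $\delta\in(0,1]$, one can find in time polynomial in the input size and $1/\delta$ a profile $y\in\mathcal Y$ with the following property. There is no nonempty $S\subseteq N$ and $z\in\mathcal Y$ such that*
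$$u_i(c_Sz_i)>u_i(y_i)\ \text{ for all }i\in S,\qquad\text{where }c_S=\frac{\sum_{i\in S}e_i}{(2+\delta)E}.$$

*Proof.* Following Foley [7], make a separate copy of each good for each buyer, and let her value only her own copies. Let one producer have the set $\mathcal Y$. Apply Theorem 4.1 with $H=\emptyset$ and both accuracies equal to $\delta/4$. Let $y$ be the production point, and let $p^{(i)}$ be the prices of buyer $i$'s copies.

Buyer $i$ holds at most $y_i$ of her own copies. So $u_i(c_Sz_i)>u_i(y_i)$ implies $c_S\,p^{(i)}\cdot z_i>e_i/(2+\delta/4)$. Every point of $\mathcal Y$ is worth at most $(1+\delta/4)E$. Summing over $S$ gives $(1+\delta/4)(2+\delta/4)>2+\delta$, which is false. ∎

## 5 The limits of the law of demand and of convex programs

Consider a buyer with one unit of money. A *rule with factor $\alpha$* assigns to each $p>0$ a bundle $x(p)$ with $p\cdot x(p)\le1$, such that $u(x(p))\ge u(z)$ whenever $p\cdot z\le1/\alpha$.

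The rule *obeys the law of demand* if $(p-q)\cdot(x(p)-x(q))\le0$ for all $p,q$. It is *of Eisenberg–Gale type* if, for some $f:\mathbf R^n_+\to\mathbf R\cup\{-\infty\}$, each $x(p)$ attains a finite maximum of $f(x)-p\cdot x$. This is how bundles depend on dual prices in a convex program that maximizes $\sum_if_i(x_i)$ subject to supply constraints, as in [6, 5, 12, 8].

**Theorem 5.1.** *For every $n\ge7$ there is a monotone, concave, piecewise-linear utility on $n$ goods for which:*

1. *every rule that obeys the law of demand has factor at least $2-4/\sqrt{n-2}$;*
2. *every rule of Eisenberg–Gale type has factor at least $(n-1)/(2\ln n)$.*

*Proof.* Put $h=2/\sqrt{n-2}$, $\beta=1-h$ and $\tau=\beta^n/n^3$. For $s\ge0$ define
$$v_j(s)=\min\{1,\max\{0,s-j+1\}\}+\tau s,\qquad u(x)=\max\{s:x\ge v(s)\}=\min_jv_j^{-1}(x_j).$$
Apart from the term $\tau s$, the buyer wants one unit of good 1, then one unit of good 2, and so on.

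Let $\psi$ be piecewise linear with $\psi(0)=0$ and slope $(\tau/(1+\tau))^m$ on $[m,m+1]$ for $m=0,\dots,n$, the last piece extending to infinity. The slopes of $v_j$ are $\tau$ and $1+\tau$ and change only at integers, so each $\psi\circ v_j^{-1}$ is concave. Thus $\psi\circ u$ is concave and piecewise linear. It orders bundles as $u$ does, so we may work with $u$.

For a rule with factor $\alpha$ and $t\in\{1,\dots,n\}$, comparison with the bundle $v(t)$ shows that
$$p_1+\dots+p_t+\tau n\|p\|_1\le1/\alpha\quad\Longrightarrow\quad x(p)_t\ge1.\tag{5.1}$$

For part 1, let $p^t_j=(h/\alpha)\beta^{|j-t|}$ and $x^t=x(p^t)$, for $t=1,\dots,n$. The first $t$ coordinates of $p^t$ sum to $(1-\beta^t)/\alpha$, and $\tau n\|p^t\|_1\le\beta^n/\alpha$. So $x^t_t\ge1$ by (5.1). Writing $\mathbf 1_t$ for the $t$-th unit vector, we have for $1<t<n$
$$2p^t-p^{t-1}-p^{t+1}=\frac{h^2}\beta\Big(\frac{2-h}\alpha\,\mathbf 1_t-p^t\Big).$$
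At the two ends, $p^1-p^2\ge-(h/\beta)p^1$ and $p^n-p^{n-1}\ge-(h/\beta)p^n$. Sum the law of demand over consecutive prices and collect the terms of each $x^t$. Using $p^t\cdot x^t\le1$, we get
$$0\ge\sum_{t=1}^{n-1}(p^{t+1}-p^t)\cdot(x^{t+1}-x^t)\ge(n-2)\frac{h^2}\beta\Big(\frac{2-h}\alpha-1\Big)-\frac{2h}\beta .$$
Since $(n-2)h^2=4$, this gives $\alpha\ge(2-h)/(1+h/2)\ge2-2h$.

For part 2, let $\Psi(p)=\max_x\,(f(x)-p\cdot x)$. Then
$$\Psi(q)\ge\Psi(p)+(p-q)\cdot x(p).\tag{5.2}$$
Put $a=1/(2\alpha)$. Start at the prices $a\mathbf 1$ and lower them to $a/n$ one at a time, in the order $1,\dots,n$. Just before price $t$ is lowered, the left side of the hypothesis in (5.1) is at most $(n-1)a/n+a+a/n=1/\alpha$. So the buyer takes at least one unit of good $t$, and by (5.2) the step raises $\Psi$ by at least $a-a/n$. Hence
$$\Psi((a/n)\mathbf 1)-\Psi(a\mathbf 1)\ge(n-1)a .$$
On the other hand, (5.2) and the budget constraint give $\Psi(s\mathbf 1)-\Psi(s'\mathbf 1)\le(s'-s)/s$ for $s<s'$. Summing over finer and finer partitions of $[a/n,a]$ bounds the same difference by $\ln n$. Therefore $(n-1)/(2\alpha)\le\ln n$. ∎

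**Remark.** The function $f(x)=\frac1n\sum_j\ln x_j$ gives factor $n$ for every monotone utility, so part 2 is tight up to the logarithm.
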